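\documentclass[10pt,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\def\tr{\mathop{\rm tr}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\x{{\bf x}}
\def\eps{\varepsilon}

\begin{document}
\title{Stable Lipschitz jamming protocols obey the Parisi equations in the perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study jamming out of equilibrium in the Gaussian perceptron with negative margin. A protocol is any sufficiently Lipschitz map from a Gaussian seed to a nearly feasible configuration, such that different seeds give macroscopically different outputs. We prove that there are two possibilities: 1) the margin can be improved by macroscopic rearrangements of arbitrarily small size; 2) the gap distribution is given by the marginal equations of full replica symmetry breaking, with an initial condition that depends on the protocol. In the second case the states are isostatic and the mass of small gaps is bounded below by a singular power. If in addition the susceptibility in these equations is regularly varying, which is a weak form of the usual scaling hypothesis, the gap exponent must take the hard sphere value $\gamma=0.41269\ldots$, whatever the protocol and the density of constraints. The proofs use neither replicas nor a Gibbs measure.
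\end{abstract}
\maketitle

\paragraph{Introduction --}
In a jammed packing the small gaps and the weak forces follow power laws, $g(r)\sim r^{-\gamma}$ and $P(F)\sim F^\theta$. The values $\gamma=0.41269$ and $\theta=0.42311$ were computed for spheres in infinite dimension from the equations of full replica symmetry breaking (RSB) \cite{CKPUZ}. Franz and Parisi found the same values in the non-convex perceptron \cite{FP}; see also \cite{FPSUZ}.

These are equilibrium computations, but the configurations on which they are tested are not in equilibrium. In \cite{FP} they come from a local minimisation with a random starting point. The margin reached depends on the procedure, and yet the exponents appear not to. The same is seen in spheres \cite{CCPZ}. Why should the RSB equations apply to such states?

The known results leave this open. Wyart's mechanical argument \cite{W,MW} needs no equilibrium, but it gives only the relation $\gamma\ge1/(2+\theta)$ and reasons to expect equality. Parisi and Zamponi \cite{PZ} derived the equality from the RSB scaling equations, and asked whether one can go in the opposite direction, from mechanical marginality to the RSB structure. The preprint \cite{OAI} proves the values of the exponents, with computer assistance, for the equilibrium perceptron at margin $-1$. Finally, the gap laws that message passing and Lipschitz algorithms can produce are described by stochastic control problems \cite{AS,MZ,HSS}. They form a large family, most of whose members are not critical.

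Here we show that local mechanical stability selects the RSB equations out of equilibrium. The protocol may depend on the disorder in any way, and it need not come near the capacity. We then show that these equations admit only one scaling behaviour, whatever their initial condition.

\paragraph{The perceptron and its protocols --}
Let $A$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $M/N\to\alpha>2$. We write $|v|$ for the Euclidean norm, $\|v\|^2=|v|^2/N$, and $v_-=\max(-v,0)$. As in the stability argument of \cite{FP}, we use the dual form of the problem:
\begin{equation}
\text{maximise }\|\x\|^2\quad\text{subject to}\quad r_\mu(\x)\equiv(A\x)_\mu+1\ge0,\qquad\mu=1,\dots,M .
\end{equation}
A feasible $\x$ gives the point $\x/\|\x\|$ of the sphere, with margin $\kappa=-1/\|\x\|$. Everything below holds for almost every sequence of matrices, simultaneously for all protocols. We fix such a sequence, so that $\E$ never averages over $A$.

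A \emph{protocol} is a sequence of maps $X=X_N(\omega)\in\R^N$ of a standard Gaussian vector $\omega$, of any finite dimension, with three properties.
\begin{enumerate}
\item $X$ is $L_N$-Lipschitz for the Euclidean norms, with $L_N=O(N^{1/2-c})$ for some $c>0$.
\item $\E\|X\|^2$ is bounded and $\E\|r(X)_-\|^2\to0$.
\item $\liminf\E\|X-\E X\|^2>0$.
\end{enumerate}
The seed may contain an initial condition and a thermal noise. By Gr\"onwall's lemma, the first property holds for gradient or Langevin steps with Lipschitz forces, under any schedule of compression, up to times $c'\log N$. The second says that the energy per variable vanishes. The third says that two runs on the same sample end far apart. By Gaussian concentration the empirical law $M^{-1}\sum_\mu\delta_{r_\mu(X)}$ is self-averaging. Any of its subsequential limits $\nu$ is called a \emph{gap law} of the protocol.

We call $X$ \emph{unstable} if for every $u>0$ it can be coupled, along a subsequence of $N$, with a protocol $X'$ such that
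\begin{equation}\label{unstable}
\|\E X'-\E X\|\to0,\qquad\limsup\E\|X'-X\|^2\le u^2,\qquad\liminf\big(\E\|X'\|^2-\E\|X\|^2\big)>0 .
\end{equation}
Otherwise it is \emph{stable}. In particular $X$ is stable if its output is, with high probability, a macroscopic local optimum: no nearly feasible point in a ball of some fixed radius $u$ around it has a norm larger by more than $o(1)$. This is Wyart's criterion, with collective displacements in place of the opening of one contact. Restricting the competitors as in (\ref{unstable}) only weakens the hypothesis.

\paragraph{The marginal flow --}
A \emph{weight} on $[0,T)$ is a non-negative, non-decreasing, right-continuous and integrable function $w\not\equiv0$. For $h\ge0$ put
\begin{equation}\label{V}
V_w(t,h)=\inf\ \frac12\,\E\int_t^Tw(s)(1-\sigma_s)^2ds .
\end{equation}
The infimum is over the processes $\sigma_s\in[0,1]$, adapted to a Brownian motion $B$, that keep $h+\int_t^\cdot\sigma\,dB$ non-negative. When $w>0$ on $(0,T)$ we set
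\begin{equation}
\lambda=1/w,\qquad F=-\partial_hV,\qquad D=\partial_h^2V,\qquad\sigma=\frac1{1+\lambda D},\qquad k=1-\sigma ,
\end{equation}
with $k=1$ at $h=0$. The optimal process solves $dh_t=\sigma(t,h_t)dB_t$. We write $k_t=k(t,h_t)$, and likewise $\sigma_t$ and $F_t$.

Let $h_0$ have a law $\rho$ on $[0,\infty)$ with finite second moment. Call $\rho$ \emph{hypostatic} if $\alpha\rho(\{0\})<1$. The optimal process is a \emph{marginal flow} if $\rho$ is hypostatic, $w$ is positive and locally absolutely continuous on $(0,T)$, and
\begin{equation}\label{marg}
\alpha\,\E k_t^2=1\qquad\text{for all }0<t<T .
\end{equation}

These are the full RSB equations at jamming. Indeed, put $y=h-\lambda F$, $m(t,y)=F$ and $x(t)=-\dot\lambda(t)$. Then $m'=-k/\lambda$, and It\^o's formula gives $dy=xm\,dt+dB$. If $P$ is the law of $y$, we obtain
\begin{equation}\label{parisi}
\dot m=-\tfrac12(m''+2xmm'),\qquad\dot P=\tfrac12\big(P''-2x(mP)'\big),\qquad\frac1{\lambda^2}=\alpha\int P\,m'^2 .
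\end{equation}
These are the two Parisi equations and the marginality condition of \cite{FP}, with $T-t$ in the role of $1-q$. There are two differences. The initial law is arbitrary, and an atom of $\rho$ at zero sits at $y=-\infty$. Also, $x\ge0$ is not required to be monotone, since it does not describe a Gibbs measure.

\begin{proposition}
Every hypostatic $\rho$ is the initial law of a marginal flow, of a duration $T(\rho)\in(0,\infty)$.
\end{proposition}

\paragraph{Jamming out of equilibrium --}
Our main result is the following.

\begin{theorem}\label{main}
Every gap law of a stable protocol is the law of the final value $h_T$ of a marginal flow.

Conversely, let $\x^0$ be deterministic configurations of bounded norm, with $\|r(\x^0)_-\|\to0$, whose empirical gap laws tend to a hypostatic $\rho$; for instance $\x^0=0$. Then there is a stable protocol with mean $\x^0+o(1)$ whose gap law is the final law of the flow started from $\rho$.
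\end{theorem}

The protocol thus enters only through $\rho$. The second result describes the small gaps. We write $\Delta=T-t$. On $\{h_0>0\}$ the force $F_t$ has a limit $F_T$, which vanishes unless $h_T=0$.

\begin{theorem}\label{expo}
Let $\nu$ be the final law of a marginal flow, in particular a gap law of a stable protocol.

(i) It is isostatic: $\alpha\nu(\{0\})=1$. There is an absolute constant $\gamma_0>0$ such that $\nu((0,r])\ge r^{1-\gamma_0}$ for all small $r$.

(ii) Assume that $\lambda$ is a regularly varying function of $\Delta$ as $\Delta\to0$, with any index. Then the index is a universal number $a_*$, and as $r,f\to0$
\begin{equation}
\nu((0,r])=r^{1-\gamma+o(1)},\qquad\P(0<F_T\le f)=f^{1+\theta+o(1)},\qquad\gamma=1-2a_*=\frac1{2+\theta}.
\end{equation}
Numerically, $0.4126930<\gamma<0.4126934$ and $0.4231063<\theta<0.4231088$.
\end{theorem}

The assumption in (ii) follows from the power law ansatz for $x(q)$ made in \cite{CKPUZ,FP}. The digits come from the certified enclosure of $a_*$ in \cite{OAI}, which is the only result of that paper that we use.

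\paragraph{Why stability fixes the flow --}
Reveal the seed gradually. The expected output is then a martingale inside the feasible polytope, and its increments are spread over many directions. Use the growth of $\|\x\|^2$ as time, and let $\sigma_\mu$ be the volatility of the gap $r_\mu$. Free motion has $\sigma_\mu=1$. Gaps near zero must be slowed down, and the spectrum of $A$ allows this only within the budget $N^{-1}\sum_\mu(1-\sigma_\mu)_+^2\le1$.

Conversely, a control that uses this budget can be realised by a walk along the soft modes of a matrix $A^\top DA$. So, unless the last stretch of the martingale lasts as long as the budget permits, we can redo it and reach a better configuration nearby. The longest stretch is the marginal flow, and $1/\lambda$ is the Lagrange multiplier of the budget.

Several of these ingredients have precedents. The budget appears for message passing in \cite{AS,MZ} and, in a more general form, for Lipschitz algorithms in \cite{HSS}. The duality between martingale control and the Parisi equation comes from \cite{AMS,MZ}. Walks along the edge of a Hessian spectrum go back to \cite{Subag}; see also \cite{JSS}. The sum rule (\ref{sumrule}) below is a time-dependent form of the identity of \cite{PZ}. In equilibrium, \cite{OAI} also uses a convex martingale problem and compares the masses of small gaps and forces with $\lambda$. What is new is that local stability forces the flow, together with the construction of the flow and the identification of its exponents for every initial law. All proofs are in the supplementary material.

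\paragraph{Conclusions --}
Equilibrium is not needed for the RSB description of jamming in the perceptron. It suffices that the states be stable and belong to a smooth family of macroscopic size. This gives, for this model, a derivation of the kind requested in \cite{PZ}. It also interprets the link between singular laws and the multiplicity of solutions that \cite{FP} observed and left unexplained. The singularity is forced by the existence of a continuous family of stable states. In random linear programming all runs end at the same optimum, and the argument does not start.

Three things are not proved here. We do not show that gradient descent, or any other given dynamics, is stable; the protocols in the converse part of Theorem~\ref{main} are shown to be optimal only among those with the same mean. We do not remove the regular variation assumption in Theorem~\ref{expo}(ii); in equilibrium, convergence to the scaling regime is the computer-assisted part of \cite{OAI}. Finally, the microscopic statement concerns the gaps. The forces $F_T$ are the multipliers of the limiting problem, and we do not identify them with multipliers at finite $N$.

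\begin{thebibliography}{99}
\bibitem{CKPUZ}P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, J. Stat. Mech. P10009 (2014).
\bibitem{FP}S. Franz and G. Parisi, \emph{The simplest model of jamming}, arXiv:1501.03397.
\bibitem{FPSUZ}S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. {\bf 2}, 019 (2017).
\bibitem{CCPZ}P. Charbonneau, E. Corwin, G. Parisi and F. Zamponi, Phys. Rev. Lett. {\bf 114}, 125504 (2015).
\bibitem{W}M. Wyart, Phys. Rev. Lett. {\bf 109}, 125502 (2012).
\bibitem{MW}M. M\"uller and M. Wyart, Annu. Rev. Condens. Matter Phys. {\bf 6}, 177 (2015).
\bibitem{PZ}G. Parisi and F. Zamponi, \emph{A proof of an identity for the critical exponents of jamming}, arXiv:2606.03300.
\bibitem{OAI}OpenAI, \emph{Microscopic jamming in the negative spherical perceptron}, preprint of 24 September 2026, github.com/openai/math.
\bibitem{AS}A. El Alaoui and M. Sellke, J. Stat. Phys. {\bf 189}, 27 (2022).
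\bibitem{MZ}A. Montanari and K. Zhou, arXiv:2406.02970.
\bibitem{HSS}B. Huang, M. Sellke and N. Sun, arXiv:2608.29416.
\bibitem{AMS}A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. {\bf 49}, 2922 (2021).
\bibitem{Subag}E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).
\bibitem{JSS}D. Jekel, J. S. Sandhu and J. Shi, \emph{Potential Hessian ascent: the Sherrington--Kirkpatrick model}, SODA (2025).
\bibitem{Gordon}Y. Gordon, Israel J. Math. {\bf 50}, 265 (1985).
\bibitem{MP}V. A. Marchenko and L. A. Pastur, Mat. Sb. {\bf 72}, 507 (1967).
\bibitem{Lieb}G. M. Lieberman, \emph{Second Order Parabolic Differential Equations} (World Scientific, 1996); Differential Integral Equations {\bf 5}, 1219 (1992).
\bibitem{BKR}V. I. Bogachev, N. V. Krylov and M. R\"ockner, Comm. Partial Differential Equations {\bf 26}, 2037 (2001).
\end{thebibliography}

\section*{Supplementary material}

\paragraph{The edge of the spectrum --}
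The norm $\|A\|_{\rm op}$ is almost surely bounded. Apart from this, $A$ enters only through the next lemma. For a diagonal $M\times M$ matrix $D\ge0$ define
\[
e(D)=\sup_{\lambda>0}\Big\{\frac1N\sum_\mu\frac{D_\mu}{1+\lambda D_\mu}-\frac1\lambda\Big\}\ge0 .
\]
For bounded $D$ the bracket tends uniformly to $-\infty$ as $\lambda\to0$, and to $0$ as $\lambda\to\infty$. So $e$ is a continuous function of the empirical law of $D$.

\begin{lemma}\label{edge}
For all $C,\eps>0$ there are $K$ and $\eta>0$ such that, almost surely, for all large $N$ and all diagonal $0\le D\le C$, the matrix $A^\top DA$ has (a) fewer than $K$ eigenvalues below $e(D)-\eps$, and (b) at least $\eta N$ eigenvalues below $e(D)+\eps$.
\end{lemma}

\begin{proof}
Fix $D$, and let $S_K^2$ be the mean of the $K$ smallest eigenvalues. Then $S_K$ is the minimum of $\|D^{1/2}AU\|_F/\sqrt K$ over orthonormal $K$-frames $U$. It is $\sqrt{C/(KN)}$-Lipschitz in $\sqrt NA$. So it deviates from its mean by $\delta$ with probability at most $2e^{-\delta^2KN/2C}$.

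Let $g\in\R^M$ and $g'\in\R^N$ be standard Gaussian vectors. By Gordon's min-max inequality \cite{Gordon}, the mean of $S_1$ is at least the mean of
\[
N^{-1/2}\min\{|D^{1/2}z|:\ |z-g|\le|g'|\},
\]
up to $o(1)$. For every $\lambda>0$ we have $|D^{1/2}z|^2+|z-g|^2/\lambda\ge\sum_\mu g_\mu^2D_\mu/(1+\lambda D_\mu)$. Hence the mean of $S_K\ge S_1$ is at least $\sqrt{e(D)}-o(1)$, uniformly in $D$.

Suppose next that the empirical law of $D$ tends to $\pi$. The Stieltjes transform $s$ of the limiting spectral law solves $z=-1/s+\alpha\int D(1+sD)^{-1}d\pi$ \cite{MP}. For $z$ below the support $s$ is positive, so $z\le\lim e(D)$. Thus the support begins at or below $\lim e(D)$. By compactness, for each $\eps$ there is $\eta'>0$ such that the mean of $S^2_{\lceil\eta'N\rceil}$ is at most $e(D)+\eps/4$, for all $D$ and all large $N$.

The eigenvalues and $e(D)$ are Lipschitz in $D$ for the sup norm. Take a union bound over a net of $e^{O(N)}$ matrices, and apply the Borel--Cantelli lemma. For $K$ a large constant this gives (a). It also gives $S^2_{\lceil\eta'N\rceil}\le e(D)+\eps/2$, and (b) follows by Markov's inequality.
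\end{proof}

Part (a) implies, for all such $D$ and all matrices $\Sigma\ge0$,
\begin{equation}\label{budget}
\tr(A^\top DA\,\Sigma)\ge(e(D)-\eps)\tr\Sigma-C'\|\Sigma\|_{\rm op},\qquad C'=C'(C,\eps).
\end{equation}

\paragraph{The control problem --}
The admissible controls form a closed bounded convex subset of $L^2$, so the infimum in (\ref{V}) is attained. The function $V_w$ is convex and non-increasing in $h$, and $|V_w-V_{w'}|\le\frac12\int|w-w'|$. Moreover
\begin{equation}\label{Vtail}
0<V(t,h)\le V(t,0)\,e^{-h^2/2\Delta},\qquad V(t,0)=\tfrac12\int_t^Tw .
\end{equation}
For the upper bound, take $\sigma=1$ until $h$ hits zero. For the lower bound, note that no admissible control equals $1$ on a whole final interval. In particular $V$ is strictly decreasing in $h$.

\begin{lemma}\label{reg}
$V$ is continuous at $h=0$. Let $w>0$ on $(0,T)$. Then on $(0,T)\times(0,\infty)$ the function $D$ is positive and non-increasing in $h$. The functions $D$, $\partial_hD$ and $\partial_h^2D$ are locally H\"older continuous, with bounds that depend only on $\int w$ and on local bounds for $\lambda$. As $h\to0$, both $F$ and $D$ tend to infinity, locally uniformly in $t$. For almost every $t$,
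\begin{equation}\label{HJB}
\partial_tV=-\frac12\,\frac D{1+\lambda D}=-\frac12\min_\sigma\big\{w(1-\sigma)^2+D\sigma^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
First let $w$ be a positive step function. Start from $m(T,y)=y_-/\lambda$, and on each step solve $\dot m=-m''/2$ backwards. Define $F(t,\cdot)$ by the curve $h=y+\lambda m$, $F=m$. At a jump of $\lambda$, keep this curve and recompute $y$.

The heat flow keeps $\lambda m$ convex, with slope in $(-1,0)$, and keeps $\lambda m-y_-$ vanishing at $\pm\infty$. Convexity of $m$ means that $D=-\partial_hF$ is non-increasing, so these properties also survive the jumps. The chain rule gives $\partial_tF=\partial_hk/2\lambda$. Hence $\int_h^\infty F$ solves (\ref{HJB}), and it tends to $\frac12\int_t^Tw$ as $h\to0$. By It\^o's formula it bounds the cost of every control from below, with equality when $y$ is a Brownian motion on each step. So it equals $V$.

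A general weight is an $L^1$ limit of such step weights. Then $V$ converges uniformly, which gives continuity at zero. Since $D$ is non-increasing, $V(t,h/2)\ge D(t,h)h^2/8$. By (\ref{Vtail}),
\begin{equation}\label{Dtail}
D(t,h)\le4h^{-2}e^{-h^2/8\Delta}\int_t^Tw .
\end{equation}
Therefore the equation $-\partial_tD=\frac12\partial_h(\sigma^2\partial_hD)$ is locally uniformly parabolic, and the De Giorgi--Nash theorem gives a H\"older bound on $D$. Now apply the interior Schauder estimates for coefficients measurable in time \cite{Lieb}, first to $\partial_tF+\frac12\sigma^2\partial_h^2F=0$ and then to the equation for $D$. This gives the stated bounds, which pass to the limit together with (\ref{HJB}) and (\ref{Dtail}). If $D(t,h)=0$, then $V(t,\cdot)$ is affine beyond $h$, against (\ref{Vtail}).

Finally, every admissible control gives $V(t,0)-V(t,h)\ge\frac12\E\int w\sigma$. Take the martingale with final value $(y+B_T-B_t)_+$. It has $h=\E(y+B_\Delta)_+$ and $\E\sigma=\P(y+B_\Delta>0)$, so $\E\sigma/h\to\infty$ as $y\to-\infty$. Thus $F$ diverges at $h=0$, and so does $D$. Dini's theorem gives local uniformity.
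\end{proof}

By It\^o's formula and (\ref{HJB}), the cost of a control $\sigma'$ exceeds $\E V(0,h_0)$ by $\frac12\E\int(w+D)(\sigma'_t-\sigma(t,h_t))^2{\bf 1}_{h_t>0}\,dt$. So the optimal control is $\sigma(t,h_t)$, as claimed in the text.

Differentiating (\ref{HJB}) twice gives $\partial_tD=-\partial_h^2k/2\lambda$. While $h_t>0$ we therefore have
\begin{equation}\label{dk}
dk_t=-k_t\sigma_t\,d\log w+\sigma\,\partial_hk\;dB_t,\qquad dF_t=-\frac{k_t}\lambda\,dB_t ,
\end{equation}
except that $k_t$ jumps strictly downwards at a jump of $w$. The second equation shows that $F_t$ cannot diverge inside $(0,T)$. Hence $h_t>0$ for all $t<T$ on $\{h_0>0\}$. On $\{h_0=0\}$ we have $k_t\equiv1$. In all cases $k_t$ is a bounded supermartingale on $(0,T)$, and it is a martingale on any interval where $w$ is constant.

\paragraph{Construction of the flow --}
We prove the Proposition. For any initial law define
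\[
\Psi(T)=\sup\Big\{2\alpha\,\E V_w(0,h_0)-1:\ w\text{ a weight on }[0,T),\ \int w=1\Big\}.
\]
By Brownian scaling we may replace $(T,h_0)$ with $(1,h_0/\sqrt T)$. Since $h|\partial_hV|\le V(0,0)$, the function $\Psi$ is continuous and non-decreasing. By (\ref{Vtail}), $\Psi(0+)=\alpha\rho(\{0\})-1$, while $\Psi(\infty)=\alpha-1>0$. So for hypostatic $\rho$ there is a zero $T$ of $\Psi$.

\emph{The supremum at $T$ is attained.} By Helly's theorem, a maximising sequence has a subsequence converging in $L^1_{\rm loc}[0,T)$ to some $w$, of mass $1-\beta$. Let $\sigma$ be optimal for $w$. Use the control $(1-\eps)\sigma$ up to time $T-\delta$, so that $h_{T-\delta}\ge\eps h_0$. Afterwards use the control $1$ until absorption, which has probability at most $\E e^{-\eps^2h_0^2/2\delta}$. Test the maximising sequence with this control, and let $\delta\to0$ and then $\eps\to0$. We get
\[
0\le\big[2\alpha\E V_w(0,h_0)-(1-\beta)\big]+\beta\big[\alpha\rho(\{0\})-1\big].
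\]
The first bracket is at most $(1-\beta)\Psi(T)=0$, and the second is negative. So $\beta=0$ and $w$ is a maximiser.

Since $V_w$ is strictly decreasing in $h$, scaling gives $\Psi(T')>0$ for $T'>T$. Thus the zero is unique, and we call it $T(\rho)$. If $w$ vanished on some $[0,t_1)$ we would have $\Psi(T-t_1)\ge0$. So $w>0$ on $(0,T)$.

\emph{The maximiser is marginal.} Let $g(t)=\alpha\E k_t^2-1$ and $\Gamma(t)=\int_t^Tg$. We know that $\int wg=0$. Let $g^\eps$ correspond to the optimal control for $w+\eps{\bf 1}_{[t,T)}$. Using $\Psi(T)=0$, and then the optimality of $\sigma$ for $w$,
\[
0\ge\int wg^\eps+\eps\int_t^Tg^\eps\ge\eps\int_t^Tg^\eps .
\]
By strong convexity the optimal controls converge in $L^2(w\,dt\,d\P)$ as $\eps\to0$. Hence $\Gamma\le0$.

Now $\int\Gamma\,dw=\int wg=0$, where $dw$ includes an atom $w(0)$ at the origin. So $\Gamma$ vanishes on the support of $dw$, which contains $0$, and it vanishes at $T$. On a complementary interval $k_t$ is a martingale, so $g$ is non-decreasing and $\Gamma$ is concave. A non-positive concave function that vanishes at both ends is zero. Therefore $g=0$ almost everywhere.

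A jump of $w$ would produce a jump of $g$. So $w$ is continuous and (\ref{marg}) holds for every $t$. Finally, (\ref{dk}) and $d\,\E k_t^2=0$ give
\[
2\E[k_t^2\sigma_t]\,d\log w=\E[(\sigma\partial_hk)^2]\,dt .
\]
Since $\E[k_t^2\sigma_t]$ is positive and continuous, $w$ is locally absolutely continuous. \qed

\paragraph{No protocol outlasts the flow --}
Write the seed as $\omega=W_1$ for a Brownian motion $W$, and put $\x_c=\E[X|W_c]$ for $0\le c\le1$.

\begin{lemma}\label{upper}
Let $c_N$ be such that $\E\|X-\x_{c_N}\|^2\to T_0>0$. Suppose that the mean empirical gap laws of $\x_{c_N}$ and of $X$ tend to $\rho$ and $\nu$. Then $\rho$ is hypostatic and $T_0\le T(\rho)$. If $T_0=T(\rho)$, then $\nu$ is the final law of the flow started from $\rho$.
\end{lemma}

\begin{proof}
We have $d\langle\x\rangle_c=\Sigma_c\,dc$ with $\|\Sigma_c\|_{\rm op}\le L_N^2$. Introduce the clock $\tau(c)=N^{-1}\int_{c_N}^c\tr\Sigma$. The quantity $\|X-\x_{c_N}\|^2$ concentrates at $T_0$. It differs from $\tau(1)$ by a martingale of variance $O(L_N^2/N)$. So $\tau(1)\to T_0$ in $L^1$.

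For $t\le T_0$, stop $\x$ when the clock reaches $t$, or at $c=1$ if it never does. Let $\rho^N_t$ be the mean empirical law of the gaps at that moment. In the same time variable let
\[
n^N(dt,dh)=\E\,M^{-1}\sum_\mu\delta_{r_\mu}(dh)\,d\langle r_\mu\rangle_t .
\]
The time marginal of $n^N$ is at most $C\,dt$. The laws $\rho^N_t$ have bounded second moments, and they are uniformly H\"older in $t$ for the Wasserstein distance. Along a subsequence, $\rho^N_t\to\rho_t$ uniformly in $t$ and $n^N\to n$ vaguely.

The limit has $\rho_0=\rho$, $\rho_{T_0}=\nu$ and a constant mean. By Jensen's inequality $\rho_t$ lives on $[0,\infty)$. It\^o's formula gives
\begin{equation}\label{FP}
\partial_t\rho_t=\tfrac12\partial_h^2n .
\end{equation}
On $h<0$ the finite measure $n$ is affine in $h$, so it vanishes there. Since $L_N^2/N\to0$, the bound (\ref{budget}) passes to the limit. On any interval $[t_1,t_2]$, for continuous $\lambda>0$ and continuous $G(t,h)\ge0$ vanishing at infinity,
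\begin{equation}\label{defect}
{\cal E}(G)\equiv\alpha\int G\,dn-\int\Big(\alpha\int\frac G{1+\lambda G}\,d\rho_t-\frac1\lambda\Big)dt\ \ge0 .
\end{equation}

Let $w$ be a weight that is positive and continuous on $(0,T_0)$. Put $V^\eps(t,h)=V_w(t,h+\eps)$ and $D^\eps=\partial_h^2V^\eps$. By (\ref{HJB}) and (\ref{FP}),
\[
{\cal E}(D^\eps)=2\alpha\Big[\int V^\eps d\rho_t\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}w\ \longrightarrow\ \int_0^{T_0}w-2\alpha\int V_w(0,\cdot)\,d\rho
\]
as $\eps\to0$, $t_1\to0$ and $t_2\to T_0$. Such weights are dense, so $\Psi(T_0)\le0$. Taking $w$ constant, and using $V>0$ and $\alpha>1$, we find that $\rho$ is hypostatic. Hence $T_0\le T(\rho)$.

If $T_0=T(\rho)$, take the weight of the flow, for which ${\cal E}(D^\eps)\to0$. Let $\chi$ be continuous with compact support in $(0,T_0)\times(0,\infty)$. For small $|\delta|$ we may apply (\ref{defect}) to $D^\eps+\delta\chi$. Subtracting ${\cal E}(D^\eps)$ and passing to the limit,
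\[
\delta\int\chi\,dn\ge\iint\Big(\frac{D+\delta\chi}{1+\lambda(D+\delta\chi)}-\frac D{1+\lambda D}\Big)d\rho_t\,dt .
\]
Letting $\delta\to0$ from both sides gives $n=\sigma^2\rho_t\,dt$ on $h>0$.

So $\rho_t$ solves $\partial_t\rho_t=\frac12\partial_h^2(\sigma^2\rho_t)$ on $h>0$, and it has a continuous density there \cite{BKR}. By (\ref{FP}), the function $\Pi(t,h)=\int\min(h,h')\rho_t(dh')$ is a classical solution of $\partial_t\Pi=\frac12\sigma^2\partial_h^2\Pi$. It is continuous up to the boundary and vanishes at $h=0$. As $h\to\infty$ it tends to the mean of $\rho$, uniformly in $t$. The law of the flow gives a function with the same properties and the same initial value. By the maximum principle the two coincide.
\end{proof}

\paragraph{A protocol that follows the flow --}

\begin{lemma}\label{walk}
Let $\x^0(\omega)$ have properties 1 and 2 of a protocol, and let its gap law tend to a hypostatic $\rho$. Let $0<T_1\le T(\rho)$. Using additional independent Gaussian variables, one can construct a protocol $X'$ with $\E\|X'-\x^0-\xi\|^2\to0$, where $\E[\xi|\omega]=0$ and $\E\|\xi\|^2=T_1$. Its gap law is that of the flow at time $T_1$.
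\end{lemma}

\begin{proof}
Divide $[0,T_1]$ into steps of length $\delta$, and let $Z_j$ be the normalised increments of $B$. Approximate the control of the flow, in $L^2(dt\,d\P)$, by a process equal on step $j$ to $s_j(h_0,Z_0,\dots,Z_{j-1})$. Here each $s_j$ is Lipschitz with values in $[\eps,1-\eps]$. We may also require $\alpha\E(1-s_j)^2=1$. Indeed, this is restored by adding a constant and truncating, and for this monotone change the squared $L^2$ distance is at most the change in $\E(1-s_j)^2$.

Suppose that vectors $Z_0,\dots,Z_{j-1}\in\R^M$ have been constructed. Define
\[
s_\mu=s_j\big(r_\mu(\x^0),Z_{0\mu},\dots,Z_{j-1,\mu}\big),\qquad D_\mu=\frac{1-s_\mu}{s_\mu},\qquad S=1-\frac{A^\top DA}{C_0},
\]
with a constant $C_0$ large enough that $S\ge\frac12$. Let $Q$ be the multiple of $S^p$ with $\tr Q^2=N$. With a fresh standard Gaussian $g_j\in\R^N$, set
\[
\xi_j=\sqrt\delta\,Qg_j,\qquad Z_{j\mu}=(AQg_j)_\mu/s_\mu,\qquad\xi=\sum_j\xi_j .
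\]
Then $\E[\xi|\omega]=0$ and $\E\|\xi\|^2=T_1$.

We claim that the empirical law of $(r_\mu(\x^0),Z_{0\mu},\dots,Z_{j\mu})$ tends in probability to $\rho\otimes\mathcal N(0,1)^{\otimes(j+1)}$, together with the second moments of the $Z$'s. Here and in the next formulae, $N\to\infty$ first and then $p\to\infty$. Assume the claim for the earlier steps, so that $\|1-s\|^2\to1$. Put $v_\mu^2=(AQ^2A^\top)_{\mu\mu}$. Lemma~\ref{edge}(b) and the inequality $D/(1+\lambda D)\le Ds^2+(1-s)^2/\lambda$ give
\[
\frac1N\sum_\mu D_\mu v_\mu^2=\frac1N\tr(A^\top DA\,Q^2)\le e(D)+o(1)\le\frac1N\sum_\mu D_\mu s_\mu^2+o(1).
\]
Next, $\|Q\|_{\rm op}\le2^p$. Apply (\ref{budget}) to $\Sigma=Q^2$ and to the diagonal entries $\min\{C,(1-v_\mu)_+/v_\mu\}$, taking $\lambda=1$ in $e$. Letting $C\to\infty$ gives $\|(1-v)_+\|^2\le1+o(1)$.

The function $v\mapsto D_\mu v^2+(1-v)_+^2$ is $2\eps$-strongly convex, with its minimum at $s_\mu$. Adding the two estimates we conclude that $\|v-s\|\to0$. Given the past, $Z_j$ is thus a Gaussian vector with bounded covariance, whose standard deviations $v_\mu/s_\mu$ tend to $1$ in mean square. Gaussian concentration proves the claim.

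The gaps of $\x^0+\xi$ are $r_\mu(\x^0)+\sqrt\delta\sum_js_jZ_{j\mu}$. So their limiting law is as close as we wish to that of $h_{T_1}$. The mean square of their negative parts is asymptotically at most $\alpha$ times the squared $L^2$ error of the control.

It remains to check property 1. Consider the event that, at every step, $|g_j|\le2\sqrt N$ and the vectors $AS^ig_j$, $i\le p$, have sup norm at most $\log N$. Its complement has probability smaller than any power of $N$. Take two seeds in this event, with matrices $S$ and $\tilde S$. Then
\[
|(S^p-\tilde S^p)g_j|=\Big|\sum_{i<p}\tilde S^{p-1-i}(S-\tilde S)S^ig_j\Big|\le C\log N\,\|D-\tilde D\|_F .
\]
The normalising factor of $Q$ changes by at most $C\|D-\tilde D\|_F/\sqrt N$. By induction on $j$, the map $\x^0+\xi$ has Lipschitz constant at most $(1+L_N)(\log N)^C$ on the event. Extend it to all seeds by Kirszbraun's theorem; this changes it by $o(1)$ in mean square. Finally let $p\to\infty$, and refine the approximation of the control, slowly enough with $N$.
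\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\nu$ be a gap law of $X$ that is not the final law of a marginal flow. Fix a small $T_0>0$. By property 3 we can choose $c_N$, and a subsequence, as in Lemma~\ref{upper}. That lemma gives $T_0<T(\rho)$. Apply Lemma~\ref{walk} to $\x^0=\x_{c_N}$ with $T_1=\min(T(\rho),2T_0)$. The increments $X-\x^0$ and $\xi$ are centred, and orthogonal to $\x^0$ and to each other. Hence
\[
\|\E X'-\E X\|\to0,\qquad\E\|X'-X\|^2\to T_0+T_1\le3T_0,\qquad\E\|X'\|^2-\E\|X\|^2\to T_1-T_0>0 .
\]
Since $T_0$ is arbitrarily small, $X$ is unstable.

For the converse, apply Lemma~\ref{walk} with $T_1=T(\rho)$. By Lemma~\ref{upper} with $c_N=0$, no protocol with mean $\x^0+o(1)$ has a larger limiting variance. So this protocol is stable.
\end{proof}

\paragraph{Contacts and small gaps --}
We prove Theorem~\ref{expo}(i). By (\ref{marg}), $\alpha\E[k_t\sigma_t]=\alpha\E k_t-1$. By (\ref{dk}), the differential of this quantity is $-\alpha\E[k_t\sigma_t]\,d\log w$. So it is proportional to $\lambda$. Multiplying $w$ by a constant does not change the flow, and we normalise so that
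\begin{equation}\label{sumrule}
\alpha\,\E[k_t\sigma_t]=\alpha\,\E k_t-1=\lambda(t).
\end{equation}

The supermartingale $k_t$ has a limit $k_T=1-\sigma_T$. By (\ref{Dtail}), $k_T=0$ and $F_t\to0$ on $\{h_T>0\}$. Also $h_T=h_t+\sigma_t(B_T-B_t)+o(\sqrt\Delta)$ in $L^2$. The main term is conditionally Gaussian with variance $\sigma_t^2\Delta$, so $\P(h_T=0,\sigma_T>0)=0$. Thus $k_T={\bf 1}_{h_T=0}$. Now (\ref{marg}) gives isostaticity, and (\ref{sumrule}) gives $\lambda\to0$.

On $\{h_0>0\}$ the non-negative local martingale $F_t$ converges, so its quadratic variation $\int^Tk_t^2\lambda^{-2}dt$ is finite. The event $\{h_T=0<h_0\}$ has positive probability, because $\rho$ is hypostatic, and $k_t\to1$ on it. Therefore
\begin{equation}\label{Phi}
\Phi(t)\equiv\int_t^T\lambda^{-2}<\infty .
\end{equation}

We shall use twice the following confinement bound. Suppose that, on an interval of length $\ell$, an It\^o process has volatility in $[\frac12,2]$ and drift bounded by $v_0$. Then, from an interior point, it stays in the interval for a time $s$ with probability at least $c\,e^{-C(\ell^{-2}+v_0^2)s}$, with $C$ absolute. To see this, apply It\^o's formula to the squared cosine that vanishes at the two ends.

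Let $p_t=\P(h_T=0|{\cal F}_t)$, so that $p_t\le k_t$, and let $Z=F_t/\sqrt\Phi$. By Cauchy--Schwarz, $p_t\ge\P(F_T>0|{\cal F}_t)\ge Z^2/(1+Z^2)$. In the time $-\log\Phi$, the process $Z$ has drift $Z/2$ and volatility $k_t$, which is at least $\frac12$ when $Z\ge1$. It is non-degenerate on $(0,\infty)$, so it visits $(1,2)$ with positive probability. Hence $\P(1\le Z\le2)\ge c\,\Phi^{C}$ with $C$ absolute.

Next write $0\le F_T=F_t-\int_t^T\lambda^{-1}dB+\int_t^T\sigma\lambda^{-1}dB$. The first integral is Gaussian with variance $\Phi$. When $Z\le2$, the second must therefore have conditional variance at least $c\,\Phi$. But $\E[\sigma_s^2|{\cal F}_t]\le1-p_t$ for $s\ge t$. So $1-p_t\ge c$ when $Z\le2$. By (\ref{sumrule}) and isostaticity,
\[
c\,\Phi^C\le\E[k_t(1-p_t)]\le\E[k_t\sigma_t]+\E[k_t-p_t]=2\lambda/\alpha .
\]
Since $\Phi\ge\Delta/\lambda^2$, we get $\lambda\ge c\,\Delta^{C/(1+2C)}$, with an exponent smaller than $\frac12$.

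Finally, $\sigma_t\le1-p_t$ gives
\[
\lambda/\alpha\le\E[k_t;\,h_T>0]\le\nu((0,r])+\P(|h_T-h_t|>r/2)+k(t,r/2).
\]
Take $r^2=100\Delta\log(1/\Delta)$. The last two terms are $O(\Delta^2)$, by $\sigma\le1$ and (\ref{Dtail}). This proves (i) for any $\gamma_0<1/(1+2C)$. \qed

\paragraph{Uniqueness of the scaling exponent --}
A \emph{profile} of index $a\in[0,\frac12]$ is a solution $f$ on $\R$ of
\begin{equation}\label{ode}
{\cal L}f=(\tfrac12-a)f,\qquad{\cal L}=\tfrac12\partial_z^2+v\,\partial_z,\qquad v=\tfrac z2+af,
\end{equation}
with $-1<f'<0$ and $f-z_-\to0$ at $\pm\infty$. For $a<\frac12$, let $R$ be the lowest eigenvalue of $-\frac12\partial_z^2+\frac12(v^2+v')$, with ground state $\varphi>0$. Let $U'=v$. Then $\psi=e^{-U}\varphi$ and $\psi^*=e^U\varphi$ are eigenfunctions of ${\cal L}$ and of its adjoint, with eigenvalue $-R$. The potential grows quadratically, so $\varphi$ and $\varphi'$ are $O(e^{-(1-o(1))U})$.

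We quote one result from \cite{OAI}, stated in its introduction. For $a\in[0,0.41]$, equation (\ref{ode}) has a solution with $-1\le f'\le0$ and $f''>0$. It lies between $\phi(z)-z{\cal G}(-z)$ and $\phi(z)/{\cal G}(z)$, where $\phi$ and ${\cal G}$ are the normal density and distribution function. For some $a_*\in(0.2936533,0.2936535)$ this solution has $R=a_*$. The bounds show that it is a profile in our sense. We need to exclude every other index.

\begin{lemma}\label{unique}
At most one $a\in(0,\frac12)$ admits a profile with $R=a$.
\end{lemma}

\begin{proof}
Put $H=z+f>0$, $k=-f'$, $\sigma=1-k$ and $I=f''$. Equation (\ref{ode}) gives
\begin{equation}\label{ids}
I=Hk+(1-2a)f\sigma>0,\qquad I=H-2v\sigma,\qquad I'=-2vI+2ak\sigma .
\end{equation}
The first identity shows that $I/k\to\infty$ at $+\infty$ and $I/\sigma\to\infty$ at $-\infty$. Hence $f/k\to0$ and $H/\sigma\to0$ at the respective ends, and so $I/k\sim z$ and $I/\sigma\sim(1-2a)|z|$. Regard $I$ as a function of $k\in(0,1)$. Then
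\begin{equation}\label{ends}
I^2\sim2k^2\log\frac1k\quad(k\to0),\qquad I^2\sim2(1-2a)\sigma^2\log\frac1\sigma\quad(k\to1),
\end{equation}
and $2U\sim\log(1/k\sigma)$ at both ends.

\emph{Step 1: $I$ is concave in $k$.} The function $q=H'/H>0$ solves $q'=1-2vq-q^2$. At a zero of $q'$ we have $q''=-2v'q<0$. So if $q'>0$ at some point, then $q'>0$ everywhere to its left. There $q$ is bounded and $v\to-\infty$, which forces $q'\ge1$ near $-\infty$ and contradicts $q>0$. Hence $q'\le0$, that is $HI\le\sigma^2$.

From (\ref{ids}), $\partial_kI=2v-2ak\sigma/I$. Differentiating again,
\begin{equation}\label{d}
d\equiv-I\,\partial_k^2I=1+2a\Big(1-3k-k\sigma\frac{\partial_kI}I\Big)=1+2a\Big(1-2k-\frac{Hk}I+2a\frac{k^2\sigma^2}{I^2}\Big).
\end{equation}
Using $\sigma^2\ge HI$ and then $Hk\le I$, we get $d\ge1-4a(1-a)k\ge(1-2a)^2>0$.

\emph{Step 2: $J=I^2/a$ decreases with $a$.} Take two profiles, of indices $a<\tilde a$. By (\ref{ends}), $\tilde J/J$ has limits smaller than $1$ at both ends of $(0,1)$. Suppose that it has an interior maximum at least $1$. There $\partial_k\log\tilde I=\partial_k\log I$ and $\tilde d/\tilde I^2\ge d/I^2$. By Step 1 this gives $\tilde d/\tilde a\ge d/a$. But (\ref{d}) gives $\tilde d/\tilde a-d/a=1/\tilde a-1/a<0$. So $\tilde J<J$ everywhere.

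\emph{Step 3: if $R=a$, then $\psi$ is concave in $k$.} In the variable $k$ we have ${\cal L}/a=\frac12J\partial_k^2-k\sigma\partial_k$. Put $\Theta=\frac12J\partial_k^2\psi=k\sigma\partial_k\psi-\psi$. Then
\[
\partial_k\Theta=\frac{2k\sigma}J\Theta-2k\,\partial_k\psi .
\]
Where $\Theta>0$ we have $\partial_k\psi>0$, and therefore $\partial_z\log\Theta\ge-2ak\sigma/I$. So if $\Theta$ is positive at one point, it stays positive to the right and decays at most like a power of $z$. This contradicts the Gaussian decay of $\psi$ and $\psi'$.

Now suppose that both profiles have $R$ equal to their index. View $\psi$, through $k$, as a function of the variable $z$ of the second profile. By Steps 2 and 3,
\[
(\tilde{\cal L}+\tilde a)\psi=\tfrac12\tilde a(\tilde J-J)\,\partial_k^2\psi\ge0,
\]
and this is not identically zero. Yet its integral against $\tilde\psi^*>0$ vanishes by integration by parts, because the boundary terms are $O((k\sigma)^{1-o(1)})$. This is a contradiction.
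\end{proof}

\paragraph{The exponents --}
We prove Theorem~\ref{expo}(ii), working on $\{h_0>0\}$. Regard $\lambda$ as a function of $\Delta$, and let $a$ be its index. Monotonicity and (\ref{Phi}) give $0\le a\le\frac12$. Put $\bar\lambda=(1+a)\Delta^{-1}\int_0^\Delta\lambda$. By Karamata's theorem, $\bar\lambda/\lambda\to1$ and $\bar a\equiv d\log\bar\lambda/d\log\Delta\to a$. Define
\[
s=-\log\Delta,\qquad Y=\frac{h-\bar\lambda F}{\sqrt\Delta},\qquad f_s(Y)=\frac{\bar\lambda F}{\sqrt\Delta}.
\]
By (\ref{dk}), for a Brownian motion $\tilde B$,
\begin{equation}\label{Y}
dY=\big(\tfrac12Y+\bar af_s(Y)\big)ds+\big(\sigma+k\bar\lambda/\lambda\big)d\tilde B .
\end{equation}
The volatility tends uniformly to $1$.

The rescaled weights $u\mapsto\lambda(\Delta)/\lambda(u\Delta)$ tend to $u^{-a}$ in $L^1(0,2)$ and locally uniformly. By Lemma~\ref{reg}, the rescaled $F$ and $D$ converge locally uniformly to those of this weight. The latter are self-similar, and for them the first equation of (\ref{parisi}) reduces to (\ref{ode}). So $f_s$ tends to a profile $f$ of index $a$. The convergence is uniform on $\R$, since $f_s$ and $z+f_s$ are positive and monotone, and their limits vanish at $+\infty$ and $-\infty$ respectively. Also, $k\sigma$ stays bounded below when $Y$ is in a compact set.

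If $a=\frac12$, the limiting drift $(z+f)/2$ vanishes at $-\infty$. The confinement bound, on a long interval far to the left, then gives $\E[k_t\sigma_t]\ge c\,e^{-s/4}$. This contradicts (\ref{sumrule}). So $a<\frac12$, and the drift is repulsive at infinity.

Let ${\cal L}_s$ be the generator of (\ref{Y}), and let $b(z)=(1+z^2)^{-p}$. For $p$ large there is an interval $K=[-z_0,z_0]$ such that, for all large $s$,
\[
{\cal L}_sb\le-(R+2)b+C\psi\,{\bf 1}_K,\qquad|({\cal L}_s-{\cal L})\psi|\le o(1)\,b .
\]
For small $\eps$ and large $s$, the functions $\psi_\pm=\psi\pm\eps b$ therefore satisfy
\[
{\cal L}_s\psi_+\le-(R-C\eps)\psi_+,\qquad{\cal L}_s\psi_-\ge-(R+C\eps)\psi_- .
\]
The set $K_\eps=\{\psi_->0\}$ is bounded, and $Y$ lies in it with positive probability at any given time. Conditioning on this event for the second bound, we obtain
\begin{equation}\label{decay}
\E\,b(Y_s)\le e^{-(R-o(1))s},\qquad\P(Y_s\in K_\eps)\ge c_\eps\,e^{-(R+C\eps)s}.
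\end{equation}

Outside $K$ the process $b(Y)$ is a supermartingale. So from $Y_s=z$ the probability of ever reaching $K$ is at most $Cb(z)$. A path that stays to the left of $K$ has $h\le C\sqrt\Delta$, hence $h_T=0$. A path that stays to the right has $F\le C\sqrt\Delta/\lambda$, hence $F_T=0$. Thus
\begin{equation}\label{sides}
\P(h_T>0|Y_s=z)\le Cb(z)\quad(z\le0),\qquad\P(F_T>0|Y_s=z)\le Cb(z)\quad(z\ge0).
\end{equation}
For $z\le0$ this gives $\sigma\le1-p_t\le Cb(z)$. For $z\ge0$ we have $h\ge z\sqrt\Delta$ and $\lambda\int_t^Tw\le C\Delta$, so (\ref{Dtail}) gives $k\le Cb(z)$. By (\ref{decay}), $\E[k_t\sigma_t]=\Delta^{R+o(1)}$. The sum rule (\ref{sumrule}) now forces $R=a$. Since $R\ge\frac12\inf v'>0$, Lemma~\ref{unique} gives $a=a_*$.

It remains to read off the two laws. After time $t$, the martingale $h$ has quadratic variation at most $\Delta$. For $z\ge0$ it starts above $z\sqrt\Delta$. The Gaussian tail bound and (\ref{sides}) give $\P(0<h_T\le\sqrt\Delta\,|Y_s=z)\le Cb(z)$ for all $z$.

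For $z\in K_\eps$, the variable $h_T/\sqrt\Delta$ has conditional mean bounded below and second moment bounded above. The Paley--Zygmund and Markov inequalities give $\P(0<h_T\le C_\eps\sqrt\Delta\,|Y_s=z)\ge c_\eps$. With (\ref{decay}) we conclude that
\[
\nu((0,r])=r^{2a_*+o(1)} .
\]

The martingale $F$ has remaining quadratic variation at most $\Phi\le C\Delta/\lambda^2$. For $z\le0$ it starts above $|z|\sqrt\Delta/\bar\lambda$. The same argument applies, with the two sides exchanged and with the scale $\sqrt\Delta/\lambda=\Delta^{1/2-a_*+o(1)}$. It gives $1+\theta=2a_*/(1-2a_*)$. Hence $\gamma=1-2a_*=1/(2+\theta)$, and the numerical bounds follow from the enclosure of $a_*$. \qed

\end{document}
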